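# Infinite-σ Limits for Tikhonov Regularization Without Uniqueness

Claude

*Autonomous unpublished manuscript*

## Abstract

Let the bandwidth $\sigma$ of a smooth kernel tend to infinity while the regularization parameter decays like $\sigma^{-2p}$. Lippert and Rifkin proved that the Tikhonov solution then tends to a polynomial, provided the data are generic and a limiting problem has exactly one minimizer. We remove the uniqueness assumption. For each kernel in their class, we show that the solutions converge for all valid convex losses and all regular decay rates if and only if kernel interpolation stays bounded on every subset of the data. We also determine which minimizer is the limit. For the Gaussian kernel, no condition on the data or on $p$ remains. The limit is then found by a finite sequence of minimizations, and a weighted polynomial problem approximates the solution to order $\sigma^{-2}$, uniformly in the regularization parameter and the loss. On separable data, support vector machines with large $p$ tend to a maximum-margin polynomial of least degree. For other kernels genericity is not enough: we exhibit a support vector machine on generic data that diverges.

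**Keywords:** Tikhonov regularization, Gaussian kernel, flat limit, support vector machines, selection of minimizers

## 1. Introduction

Many kernel machines fit points $x_1,\dots,x_n\in\mathbb R^d$ by minimizing

$$J_\sigma(f)=\lambda\|f\|_\sigma^2+\sum_{i=1}^n v_i(f(x_i)) \tag{1}$$

over the reproducing kernel Hilbert space (RKHS) of $\kappa_\sigma(x,x')=\kappa(x/\sigma,x'/\sigma)$. The $v_i$ are convex losses. The hinge loss $v_i(y)=(1-\hat y_iy)_+$ gives the support vector machine (SVM).

Lippert and Rifkin (2006, Theorem 14) studied (1) as $\sigma\to\infty$ with $\lambda=\tilde\lambda\sigma^{-2p}$. They obtained a limiting problem over polynomials of degree at most $p$ and proved pointwise convergence to its solution. Their theorem needs generic training and test points, a bound on $p$ in terms of $n$, and uniqueness of the limiting solution.

Uniqueness fails in ordinary situations, for instance for every SVM whose data can be separated in degree less than $p$. Lippert and Rifkin remark, without proof, that the solutions still converge to some minimizer of the limiting problem. They leave open which one.

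Our main result, Theorem 9, gives a necessary and sufficient condition on the kernel and the data for convergence under every valid loss, and identifies the limit. The condition holds for the Gaussian on all data, and for every valid kernel on data in general position. It does not follow from genericity, and the remark just mentioned is false without a further hypothesis (Section 9).

For the Gaussian, the selection rule is a finite list of minimizations (Theorem 12). It need not pick the minimizer of least norm, because weighted sums of the losses intervene between consecutive degrees. We also prove sharp error bounds (Theorem 13 and Corollary 14), and treat the logistic loss, for which the limiting problem may have no solution (Theorem 15).

Two ideas carry the argument. First, every regularized solution is a *convex combination of interpolants on subsets of the data*. This gives bounds that do not depend on $\lambda$ or on the shape of the loss. Second, each loss is affine between any two limiting minimizers. A *lift of their difference to the RKHS* therefore lets us compare them at orders of $\sigma$ that the limiting problem does not see.

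## 2. Notation

### 2.1 Data Sets and Regularization

The points of $X=\{x_1,\dots,x_n\}$ are distinct. Repeated inputs are covered by adding their losses, and the customary factor $n$ is absorbed into $\lambda$. Each $v_i:\mathbb R\to\mathbb R$ is convex. The losses are *valid* if each $v_i$ attains its minimum, say at $\hat y_i$.

Problem (1) is strongly convex. Its minimizer $\dot f_\sigma$ is characterized by

$$\dot f_\sigma=\sum_i c_i\kappa_\sigma(x_i,\cdot),\qquad -2\lambda c_i\in\partial v_i(\dot f_\sigma(x_i)). \tag{2}$$

A schedule $\lambda=\lambda(\sigma)>0$ is *regular* if $\lambda\sigma^j$ has a limit in $[0,\infty]$ for every integer $j$. Power laws are regular. All limits are taken as $\sigma\to\infty$, possibly along a sequence. Any sequence of pairs $(\sigma,\lambda)$ with $\sigma\to\infty$ has a regular subsequence.

### 2.2 Polynomials

Let $P_m$ be the polynomials of degree at most $m$, and let $q_k$ be the homogeneous part of $q$ of degree $k$. We say that $X$ is in *general position* if, for every $S\subset X$ and every $k$, the restriction map $P_k\to\mathbb R^S$ is injective or surjective. This holds for almost every $X$, and for every $X$ when $d=1$.

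The *generic* sets of Lippert and Rifkin are those on which the first $n$ monomials, ordered by degree, are linearly independent. That condition concerns only $X$ as a whole.

### 2.3 Kernels

The kernel $\kappa$ is symmetric and positive semidefinite on $\mathbb R^d$, with RKHS $\mathcal H$. We always assume that it is *valid* in the sense of Lippert and Rifkin: near the origin it has a convergent expansion $\sum M_{\alpha\beta}x^\alpha x'^\beta$, and the finite leading blocks of $M$ are positive definite. The RKHS of $\kappa_\sigma$ is $\mathcal H_\sigma=\{F(\cdot/\sigma):F\in\mathcal H\}$, with $\|F(\cdot/\sigma)\|_\sigma=\|F\|_{\mathcal H}$.

We use one standard fact (Steinwart and Christmann, 2008, Section 4.3). For $x$ near $0$, each functional $F\mapsto\partial^\alpha F(x)$ is bounded on $\mathcal H$, uniformly in $x$, and is represented by the corresponding derivative of the kernel. In particular, the Taylor coefficients at $0$ are bounded functionals with Gram matrix $M$. By validity they are linearly independent.

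## 3. Lifting Polynomials to the RKHS

Let $\mathcal H^k$ consist of the $F\in\mathcal H$ with no Taylor terms of degree less than $k$. For a homogeneous polynomial $a$ of degree $k$, let $\Phi a$ be the element of $\mathcal H^k$ of least norm whose degree-$k$ term is $a$. It is orthogonal to $\mathcal H^{k+1}$. Hence it is a finite combination of derivatives of $\kappa$, and is analytic near $0$.

Extend $\Phi$ linearly and put $\langle q,q'\rangle=\langle\Phi q,\Phi q'\rangle_{\mathcal H}$. Different degrees are orthogonal, and $\mathcal H=\Phi P_m\oplus\mathcal H^{m+1}$ orthogonally. By the Schur complement formula, $\|q_k\|^2$ is the residual regularizer $R^\kappa_k(q_k)$ of Lippert and Rifkin.

Define the *lift* of $q$ by $T_\sigma q(x)=\sum_k\sigma^k(\Phi q_k)(x/\sigma)$. Then

$$\langle T_\sigma q,T_\sigma q'\rangle_\sigma=\sum_k\sigma^{2k}\langle q_k,q'_k\rangle. \tag{3}$$

Moreover $T_\sigma q(x)$ is analytic in $1/\sigma$ at $0$, and tends to $q(x)$ uniformly on bounded subsets of $P_m\times\mathbb R^d$.

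Call a family $f_\sigma\in\mathcal H_\sigma$ *tempered* if $\|f_\sigma\|_\sigma=O(\sigma^m)$ for some $m$. For such families, convergence of values controls inner products at every scale.

**Lemma 1** *Let $\|f_\sigma\|_\sigma=O(\sigma^m)$, and let $T_\sigma\pi^\sigma$ be the orthogonal projection of $f_\sigma$ on $T_\sigma P_m$.*

*(a) $f_\sigma-T_\sigma\pi^\sigma\to0$ locally uniformly. If $f_\sigma$ is pointwise bounded, then $\pi^\sigma$ is bounded, so $f_\sigma$ has a convergent subsequence.*

*(b) If $f_\sigma\to q$ pointwise, then $q\in P_m$, $\pi^\sigma\to q$, and $f_\sigma\to q$ locally uniformly. For any $k$ and any $\eta^\sigma\to\eta$ in $P_k$,*

$$\sigma^{-2k}\langle f_\sigma,T_\sigma\eta^\sigma\rangle_\sigma\to\langle q_k,\eta_k\rangle,\qquad \liminf\sigma^{-2k}\|f_\sigma\|_\sigma^2\ge\|q_k\|^2. \tag{4}$$

**Proof** The remainder $f_\sigma-T_\sigma\pi^\sigma$ equals $F_\sigma(\cdot/\sigma)$, where $F_\sigma\in\mathcal H^{m+1}$ has norm $O(\sigma^m)$. Taylor's formula gives $|F_\sigma(x)|\le C\|F_\sigma\|_{\mathcal H}|x|^{m+1}$ near $0$. So the remainder is $O(1/\sigma)$ locally uniformly.

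Choose a finite set $Y$ on which $P_m$ restricts injectively. The maps $\pi\mapsto T_\sigma\pi|_Y$ converge to an injective linear map. Hence $\pi^\sigma$ is bounded, or convergent, whenever $f_\sigma|_Y$ is. This proves everything but (4). For (4), enlarge $m$ so that $m\ge k$, replace $f_\sigma$ by its projection, and use (3). ■

## 4. Interpolation on Subsets

For $S\subset X$, let $K_S=\kappa_\sigma(S,S)$. Let $\Pi_S^\sigma a$ be the combination of the $\kappa_\sigma(x_i,\cdot)$, $x_i\in S$, that agrees with $a$ on $S$, and put $\Pi^\sigma_\emptyset=0$. Applied to functions in $\mathcal H_\sigma$, the map $\Pi_S^\sigma$ is an orthogonal projection.

**Lemma 2** *For large $\sigma$, the matrix $K_S$ is invertible and $\|K_S^{-1}\|=O(\sigma^{2|S|-2})$. Equivalently, $\|\Pi_S^\sigma a\|_\sigma\le C\sigma^{|S|-1}|a|$.*

**Proof** The space $P_{|S|-1}$ restricts onto $\mathbb R^S$. So for large $\sigma$, the maps $\pi\mapsto T_\sigma\pi|_S$ on this space have uniformly bounded right inverses. By (3), every $a$ has an interpolant of norm at most $C\sigma^{|S|-1}|a|$. Thus $K_S$ is invertible, and the least squared norm of an interpolant is $\|\Pi_S^\sigma a\|^2_\sigma=a^tK_S^{-1}a$. ■

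**Definition 3** *The set $X$ is* stable *for $\kappa$ if $\Pi_S^\sigma a(x)$ stays bounded as $\sigma\to\infty$, for every $S\subset X$, $a\in\mathbb R^S$ and $x\in\mathbb R^d$.*

By Cramer's rule, $\Pi_S^\sigma a(x)$ is meromorphic in $1/\sigma$ at $0$, so it converges if it is bounded. On a stable set, Lemmas 1 and 2 then show that $\Pi_S^\sigma a$ tends locally uniformly to a polynomial, which we call $\Pi_S^\infty a$.

Convergence of interpolants in the next two cases is essentially known (see Section 8). We give a proof because we need the additional conclusions.

**Proposition 4** *Suppose that $\kappa$ is the Gaussian $e^{-|x-x'|^2/2}$, or that $X$ is in general position. Then $X$ is stable. If $h\ne0$ has degree $k$ and vanishes on $S\subset X$, then there are $\eta^\sigma\to h$ in $P_k$ with $T_\sigma\eta^\sigma=0$ on $S$, and*

$$\langle(\Pi_S^\infty a)_k,h_k\rangle=0\quad\text{for all }a. \tag{5}$$

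**Proof** Put $w_\sigma(x)=e^{-|x|^2/2\sigma^2}$. The Gaussian equals $w_1(x)w_1(x')\sum_\alpha x^\alpha x'^\alpha/\alpha!$. Its RKHS consists of the functions $w_1\sum G_\alpha x^\alpha$, with squared norm $\sum\alpha!\,G_\alpha^2$. Therefore

$$T_\sigma q=w_\sigma q,\qquad \Big\|\sum G_\alpha x^\alpha\Big\|^2=\sum\alpha!\,G_\alpha^2, \tag{6}$$

and we may take $\eta^\sigma=h$.

In general position, the restriction $P_k\to\mathbb R^S$ kills $h$, so it is surjective. The maps $\eta\mapsto T_\sigma\eta|_S$ on $P_k$ then have bounded right inverses. Since $T_\sigma h|_S\to0$, a correction of $h$ that tends to zero gives $\eta^\sigma$.

In either case,

$$\langle\Pi_S^\sigma a,T_\sigma\eta^\sigma\rangle_\sigma=0. \tag{7}$$

Suppose that $f_\sigma=\Pi_S^\sigma a$ is unbounded at some point. Apply Lemma 1 with $m=n-1$. Along a subsequence, $\|\pi^\sigma\|\to\infty$ and $f_\sigma/\|\pi^\sigma\|$ tends to a nonzero polynomial $h$ that vanishes on $S$. If $k=\deg h$, then (4) and (7) give $\|h_k\|^2=0$, a contradiction. So $X$ is stable. Now (5) follows from (4) and (7). ■

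The link between interpolation and regularization is the following lemma, proved in Appendix A.

**Lemma 5** *Let $L$ be a kernel whose matrix on $X$ is positive definite, and let $f=\sum c_iL(x_i,\cdot)$. If $c_i(f(x_i)-a_i)\le0$ for all $i$, then $f$ is a convex combination of the $L$-interpolants of $a$ on subsets of $X$.*

**Corollary 6** *For valid losses, any $\lambda>0$ and all large $\sigma$, the solution $\dot f_\sigma$ is a convex combination of the $\Pi_S^\sigma\hat y$. Hence $\|\dot f_\sigma\|_\sigma=O(\sigma^{n-1})$. If $X$ is stable, then $|\dot f_\sigma|\le C\max_i|\hat y_i|$ on any fixed ball, with $C$ independent of $\lambda$ and the losses.*

**Proof** Since $0\in\partial v_i(\hat y_i)$ and $\partial v_i$ is monotone, (2) gives $c_i(\dot f_\sigma(x_i)-\hat y_i)\le0$. ■

## 5. The Selected Solution

Fix a regular schedule and put $\ell_k=\lim\lambda\sigma^{2k}$. At most one $\ell_k$ lies in $(0,\infty)$. With the convention $\infty\cdot0=0$, the *limiting problem* is to minimize

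$$J(q)=\sum_k\ell_k\|q_k\|^2+\sum_iv_i(q(x_i))$$

over all polynomials. For $\lambda=\tilde\lambda\sigma^{-2p}$, this is the limiting problem of Lippert and Rifkin. The next lemma is a version of their epi-convergence theorem for arbitrary data.

**Lemma 7** *For every polynomial $q$, we have $J_\sigma(T_\sigma q)\to J(q)$. If a tempered family $f_\sigma$ tends to $q$, then $\liminf J_\sigma(f_\sigma)\ge J(q)$.*

**Proof** The losses are continuous, so the first claim follows from (3). The second follows from (4), because $\sum_k\ell_k\|q_k\|^2=\max_k\ell_k\|q_k\|^2$. ■

We next introduce a way of comparing two minimizers of $J$.

**Definition 8** *Let $X$ be stable, and let $q\ne q'$ minimize $J$. Put $h=q'-q$, $k=\deg h$, and $Z=\{x\in X:h(x)=0\}$. Let*

$$r=\Pi_Z^\infty q,\qquad \varphi_\sigma=T_\sigma h-\Pi_Z^\sigma T_\sigma h,\qquad g_i=\frac{v_i(q'(x_i))-v_i(q(x_i))}{h(x_i)}\quad(x_i\notin Z),$$

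*and define*

$$D(q,q')=\|q'_k-r_k\|^2-\|q_k-r_k\|^2+\lim_{\sigma\to\infty}\frac1{\lambda\sigma^{2k}}\sum_{x_i\notin Z}g_i\varphi_\sigma(x_i). \tag{8}$$

The sum in (8) is meromorphic in $1/\sigma$. It therefore vanishes for large $\sigma$, or is asymptotic to a nonzero multiple of an integer power of $\sigma$. By regularity, the limit exists in $[-\infty,\infty]$.

Exchanging $q$ and $q'$ preserves $k$, $Z$, $r$ and the $g_i$, and changes the sign of $\varphi_\sigma$. Thus

$$D(q',q)=-D(q,q'). \tag{9}$$

**Theorem 9** *For a valid kernel $\kappa$ and a data set $X$, the following are equivalent.*

*(i) $X$ is stable for $\kappa$.*

*(ii) For all valid losses and all regular schedules, $\dot f_\sigma$ converges pointwise on $\mathbb R^d$.*

*When they hold, $\dot f_\sigma$ converges locally uniformly to a polynomial $\dot q\in P_{n-1}$ that minimizes $J$. It is the only minimizer such that $D(\dot q,q')>0$ for every other minimizer $q'$.*

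**Proof** Assume (i). By Corollary 6 and Lemma 1, every sequence $\sigma\to\infty$ has a subsequence along which $\dot f_\sigma$ tends locally uniformly to some $q\in P_{n-1}$. Since $J_\sigma(\dot f_\sigma)\le J_\sigma(T_\sigma u)$ for every polynomial $u$, Lemma 7 shows that $q$ minimizes $J$.

Let $q'$ be any other minimizer, and use the notation of Definition 8. We claim that

$$D(q,q')\ge\|h_k\|^2>0. \tag{10}$$

We work along the subsequence. On the segment from $q$ to $q'$, the function $J$ is constant and is a sum of convex functions. Each summand is therefore affine there. So for $x_i\notin Z$, the derivative of $v_i$ at $y_i=q(x_i)+h(x_i)/2$ is $g_i$. By (2) and monotonicity,

$$(g_i+2\lambda c_i)\,(y_i-\dot f_\sigma(x_i))\ge0.$$

The second factor tends to $h(x_i)/2\neq0$. Since $T_\sigma h\to0$ on $Z$, stability gives $\varphi_\sigma(x_i)\to h(x_i)$. Hence $(g_i+2\lambda c_i)\varphi_\sigma(x_i)\ge0$ for large $\sigma$. As $\varphi_\sigma$ vanishes on $Z$, summation yields

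$$\sum_{x_i\notin Z}g_i\varphi_\sigma(x_i)\ \ge\ -2\lambda\sum_{i=1}^nc_i\varphi_\sigma(x_i)=-2\lambda\langle\dot f_\sigma,\varphi_\sigma\rangle_\sigma. \tag{11}$$

The family $\dot f_\sigma-\Pi_Z^\sigma\dot f_\sigma$ is tempered, and by stability it tends to $q-r$. Since $\Pi_Z^\sigma$ is self-adjoint, (4) gives

$$\sigma^{-2k}\langle\dot f_\sigma,\varphi_\sigma\rangle_\sigma=\sigma^{-2k}\langle\dot f_\sigma-\Pi_Z^\sigma\dot f_\sigma,T_\sigma h\rangle_\sigma\to\langle q_k-r_k,h_k\rangle.$$

Dividing (11) by $\lambda\sigma^{2k}$, we obtain

$$D(q,q')\ge\|q_k-r_k+h_k\|^2-\|q_k-r_k\|^2-2\langle q_k-r_k,h_k\rangle=\|h_k\|^2,$$

which is (10). By (9), at most one minimizer has $D>0$ against all the others. All subsequential limits therefore coincide. This proves (ii) and the description of the limit.

Conversely, assume (ii), and fix $S$ and $a$. Take $v_i(y)=|y-a_i|$ on $S$, $v_i=0$ off $S$, and $\lambda=\sigma^{-2n}$. By Lemma 2, the coefficients of $\Pi_S^\sigma a$ satisfy $2\lambda|c_i|\le1$ for large $\sigma$. By (2), $\dot f_\sigma=\Pi_S^\sigma a$. Hence this interpolant converges, and (i) holds. ■

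When the minimizer is unique, stability can be dispensed with. The following statement contains the theorem of Lippert and Rifkin, without their conditions on the points and on $p$.

**Proposition 10** *For valid losses and a regular schedule, if $J$ has exactly one minimizer $q$, then $\dot f_\sigma\to q$ locally uniformly, whatever $X$ is.*

**Proof** By Corollary 6, we may apply Lemma 1 to $\dot f_\sigma$ with $m\ge\max(n-1,\deg q)$. Suppose that $\|\pi^\sigma-q\|\ge\varepsilon>0$ along a sequence. Put $\theta=\varepsilon/\|\pi^\sigma-q\|$ and $u_\sigma=(1-\theta)T_\sigma q+\theta\dot f_\sigma$. This family is tempered, and $J_\sigma(u_\sigma)\le J_\sigma(T_\sigma q)$ by convexity. A subsequence tends to a polynomial at distance $\varepsilon$ from $q$. By Lemma 7 that polynomial minimizes $J$, a contradiction. ■

The rule is simplest when the data can be fitted perfectly. Say that $q$ *fits* the data if $q(x_i)$ minimizes $v_i$ for every $i$.

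**Corollary 11** *Suppose that $\kappa$ is Gaussian or that $X$ is in general position. Let $m$ be least such that some $q\in P_m$ fits the data, and let $\lambda=\tilde\lambda\sigma^{-2p}$ with $p>m$. Then $\dot q$ is obtained by minimizing $\|q_m\|,\|q_{m-1}\|,\dots,\|q_0\|$, in this order, over the fitting polynomials in $P_m$. In particular, it does not depend on $p$ or $\tilde\lambda$.*

**Proof** The minimizers of $J$ are the fitting polynomials of degree less than $p$. All the $g_i$ vanish. By (5), the condition $D(\dot q,q')>0$ reads $\|\dot q_k\|<\|q'_k\|$, where $k$ is the highest degree at which the two polynomials differ. ■

For the hinge loss, $m$ is the least degree that separates the data. The first step then minimizes $\|q_m\|$ over $P_m$ subject to $\hat y_iq(x_i)\ge1$. We call its solutions the *maximum-margin polynomials of least degree*.

## 6. The Gaussian Kernel

In this section $\kappa$ is Gaussian, $X$ is arbitrary, and the norm on polynomials is given by (6). The pairwise comparison $D$ now comes from a single objective,

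$$E_\sigma(q)=\lambda\sum_k\sigma^{2k}\|q_k\|^2+\sum_iw_\sigma(x_i)\,v_i(q(x_i)).$$

Its second sum equals $\sum_{j\ge0}\sigma^{-2j}W_j(q)$, where

$$W_j(q)=\frac{(-1)^j}{2^jj!}\sum_i|x_i|^{2j}v_i(q(x_i)).$$

**Theorem 12** *Let the losses be valid, let $\lambda=\tilde\lambda\sigma^{-2p}$ with $p\ge0$, and put $m=\lfloor p\rfloor$. Starting from $P_m$, minimize the following functions in turn, each over the minimizers of the preceding one:*

$$W_0,\ \|q_m\|^2,\ W_1,\ \|q_{m-1}\|^2,\ \dots,\ W_m,\ \|q_0\|^2\qquad(p\notin\mathbb Z),$$

$$W_0+\tilde\lambda\|q_m\|^2,\ \ W_1+\tilde\lambda\|q_{m-1}\|^2,\ \dots,\ W_m+\tilde\lambda\|q_0\|^2\qquad(p\in\mathbb Z).$$

*Exactly one polynomial remains, and $\dot f_\sigma$ converges to it locally uniformly.*

**Proof** Theorem 9 applies by Proposition 4. The first step leaves exactly the minimizers of $J$. Let $q'\ne\dot q$ be one of them.

By (6), $T_\sigma h$ vanishes on $Z$, so $\varphi_\sigma=w_\sigma h$. By (5), the polynomial $r$ drops out of (8). Therefore

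$$0<D(\dot q,q')=\lim\frac{E_\sigma(q')-E_\sigma(\dot q)}{\lambda\sigma^{2k}}.$$

Expand the numerator in increasing powers of $1/\sigma$. Its first nonzero coefficient must be positive, with exponent at most $2(p-k)\le2p$. The coefficients with exponent at most $2p$ are, in order, the differences between the values of the listed functions at $q'$ and at $\dot q$. So $\dot q$ precedes every other candidate lexicographically. ■

The same objective describes the solution at finite $\sigma$, with no assumption relating $\lambda$ to $\sigma$.

**Theorem 13** *For every ball $B\supset X$ there are $C$ and $\sigma_0$, depending only on $X$ and $B$, with the following property. For all $\sigma\ge\sigma_0$, all $\lambda>0$ and all convex losses, the minimizer $q^\sigma$ of $E_\sigma$ over $P_{n-1}$ satisfies*

$$\sup_B|\dot f_\sigma-q^\sigma|\le C\sigma^{-2}\max_i|\dot f_\sigma(x_i)|.$$

*For valid losses, the maximum may be replaced by $\max_i|\hat y_i|$.*

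**Proof** Put $A=\max_i|\dot f_\sigma(x_i)|$ and $\omega_i=w_\sigma(x_i)$. The reproducing kernel of $P_{n-1}$ with squared norm $\sum\sigma^{2k}\|q_k\|^2$ is

$$L_\sigma(x,x')=\sum_{k<n}\frac{(x\cdot x')^k}{k!\,\sigma^{2k}}.$$

Its matrix on $X$ is positive definite, since $P_{n-1}$ restricts onto $\mathbb R^X$.

The $L_\sigma$-interpolants of fixed data on a subset $S$ stay bounded as $\sigma\to\infty$. Otherwise, after normalization, a subsequence would tend to some $h\ne0$ vanishing on $S$. The interpolants are orthogonal to $h$ in the inner product (3). Dividing this relation by $\sigma^{2k}$, where $k=\deg h$, gives $h_k=0$ in the limit, a contradiction.

By (2), $\dot f_\sigma/w_\sigma=\sum c_i\omega_ie^{x_i\cdot x/\sigma^2}$. Let $u=\sum c_i\omega_iL_\sigma(x_i,\cdot)$ be its truncation. Lemma 2 gives $|c|\le C\sigma^{2n-2}A$, and the omitted part of each exponential is $O(\sigma^{-2n})$ on $B$. Also $|\dot f_\sigma|\le CA$ on $B$ by stability, and $1/w_\sigma=1+O(\sigma^{-2})$. Hence

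$$\sup_B|\dot f_\sigma-u|\le C\sigma^{-2}A. \tag{12}$$

The optimality condition for $E_\sigma$ says that $q^\sigma=\sum c_i'\omega_iL_\sigma(x_i,\cdot)$, with $-2\lambda c_i'\in\partial v_i(q^\sigma(x_i))$. Put $a_i=\dot f_\sigma(x_i)-u(x_i)$. Monotonicity of $\partial v_i$ gives

$$(c_i'-c_i)\,\omega_i\,\big((q^\sigma-u)(x_i)-a_i\big)\le0.$$

By Lemma 5, $q^\sigma-u$ is a convex combination of $L_\sigma$-interpolants of $a$. Thus $\sup_B|q^\sigma-u|\le C\max|a_i|$, and (12) completes the estimate. The last assertion follows from Corollary 6. ■

The exponent cannot be improved. For $X=\{0\}$, $v_1(y)=|y-1|$ and $\lambda=1/2$, we have $\dot f_\sigma=w_\sigma$ and $q^\sigma=1$.

For the hinge, quantile and $\varepsilon$-insensitive losses, there is also a rate of convergence to $\dot q$ itself. Section 9 shows that it is attained.

**Corollary 14** *In Theorem 12, suppose that each loss is piecewise linear with finitely many pieces. Then $\dot f_\sigma(x)-\dot q(x)=O(\sigma^{-2(m+1-p)})$ for every $x$.*

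**Proof** Let $S$ be the set of points at which $\dot f_\sigma(x_i)$ is a kink $a_i$ of $v_i$, and let $\gamma_i$ be the slopes at the other points. By (2),

$$\dot f_\sigma=\Pi_S^\sigma a+\lambda^{-1}b_\sigma,\qquad b_\sigma=-\tfrac12(1-\Pi_S^\sigma)\sum_{x_i\notin S}\gamma_i\kappa_\sigma(x_i,\cdot).$$

There are finitely many patterns $(S,a,\gamma)$. For each of them, $\Pi_S^\sigma a(x)$ and $b_\sigma(x)$ are bounded meromorphic functions of $\sigma^{-2}$, hence analytic at $0$.

If a pattern occurs for arbitrarily large $\sigma$, boundedness of $\dot f_\sigma(x)$ forces $b_\sigma(x)=O(\sigma^{-2\lceil p\rceil})$. The displayed formula then equals a constant plus $O(\sigma^{-2(m+1-p)})$. By Theorem 12, the constant is $\dot q(x)$. ■

## 7. The Logistic Loss

The loss $v_i(y)=\log(1+e^{-\hat y_iy})$, with $\hat y_i=\pm1$, does not attain its infimum. The same method gives a limit after rescaling.

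**Theorem 15** *Suppose that $\kappa$ is Gaussian or that $X$ is in general position. Let $m$ be the least degree that separates the data, and let $\lambda=\tilde\lambda\sigma^{-2p}$ with $p>m$. For the logistic loss, $\dot f_\sigma/(2(p-m)\log\sigma)$ converges locally uniformly to a maximum-margin polynomial of least degree.*

**Proof** Put $\rho=2\log\sigma$. By (2), $2\lambda c_i=\hat y_i/(1+e^{\hat y_i\dot f_\sigma(x_i)})$.

*Compactness.* Let $b_\sigma$ be the part of the expansion (2) coming from points with $\hat y_i\dot f_\sigma(x_i)>p\rho$. Its coefficients are at most $1/(2\tilde\lambda)$ in size, so it is locally bounded. Lemma 5 applies to $\dot f_\sigma-b_\sigma$ with $a_i=p\rho\hat y_i-b_\sigma(x_i)$. By stability, $\dot f_\sigma/\rho$ is locally bounded. It is tempered by Lemma 2, so Lemma 1 gives subsequential polynomial limits $u$.

*Margins.* Let $u^0\in P_m$ satisfy $\hat y_iu^0(x_i)\ge1$ for all $i$, and let $\theta>p-m$. The loss of $\theta\rho T_\sigma u^0$ is at most $\sigma^{-2\theta+o(1)}$, so

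$$J_\sigma(\dot f_\sigma)\le\lambda\sigma^{2m}\rho^2\big(\theta^2\|u_m^0\|^2+o(1)\big).$$

Applied to the regularization term, this bound and Lemma 1 give $u\in P_m$ and $\|u_m\|\le\theta\|u_m^0\|$. Applied to each loss, it gives $\hat y_iu(x_i)\ge p-m$. Letting $\theta\downarrow p-m$ shows that $u/(p-m)$ is a maximum-margin polynomial.

*Uniqueness of the limit.* Suppose that $u\ne u'$ are two limits. Put $h=u'-u$, $k=\deg h$ and $N=\{i:h(x_i)\ne0\}$. Let $\mu>0$ be the least of the numbers $\hat y_iu(x_i)$ and $\hat y_iu'(x_i)$ for $i\in N$, with $\mu=\infty$ if $N$ is empty.

By Proposition 4, choose $\eta^\sigma\to h$ in $P_k$ with $T_\sigma\eta^\sigma(x_i)=0$ for $i\notin N$. Along the subsequence for $u$, add $\frac\rho2T_\sigma\eta^\sigma$ to $\dot f_\sigma$. The losses outside $N$ do not change. The new losses on $N$ are $O(\sigma^{-2\mu-\varepsilon})$ for some $\varepsilon>0$, because the margins of $(u+u')/2$ there exceed $\mu$. By (3) and (4), the regularization term changes by

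$$\tilde\lambda\sigma^{-2(p-k)}\rho^2\big(\langle u_k,h_k\rangle+\tfrac14\|h_k\|^2+o(1)\big). \tag{13}$$

If $\mu<p-k$, name the two limits so that $u$ attains $\mu$. The old loss on $N$ is then $\sigma^{-2\mu+o(1)}$, which dominates both (13) and the new loss.

If $\mu\ge p-k$, name them so that $\|u_k\|\ge\|u'_k\|$. Then $\langle u_k,h_k\rangle\le-\|h_k\|^2/2$, so (13) is negative and dominates the new loss.

In both cases $J_\sigma$ decreases, which is impossible. ■

## 8. Prior Work

Keerthi and Lin (2003) showed that Gaussian SVMs approach linear ones when $p=1$. Lippert and Rifkin (2006) treated general degrees, kernels and losses, and theirs is the closest earlier result. Valid kernels, the limiting problem and the epi-convergence behind Lemma 7 come from that paper. Our lift is a coordinate-free form of the triangular factorization of $M$ used there.

In approximation theory the subject is called the flat limit, and goes back to Driscoll and Fornberg (2002). Schaback (2005) proved that Gaussian interpolants converge on every point set, to the least interpolant of de Boor and Ron. Lee et al. (2007) proved convergence for other radial kernels on unisolvent sets. Fornberg et al. (2004) discuss divergence for collinear points, which is the mechanism of our second example below.

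Barthelmé and Usevich (2021) found the spectral asymptotics of flat kernel matrices. Barthelmé et al. (2023) applied them to Gaussian process regression, including kernels of finite smoothness, and outlined an extension to other likelihoods. Paccolat et al. (2020) use the large-bandwidth limit of SVMs with nonsmooth kernels, and Alvarez (2026) treats the linear limit of Gaussian kernel PCA. We know of no earlier theorem that proves convergence for general convex losses, or identifies the limit, when the limiting problem leaves the training values undetermined. Nor do we know of an earlier error bound that is uniform in both $\lambda$ and the loss.

Several of our tools have antecedents. Lemma 5 is a kernel form of the convex hull property of least squares (Ben-Tal and Teboulle, 1990). Its determinantal identity appears for kernel ridge regression in Schreurs et al. (2020). Selection by successive minimization is familiar from viscosity methods (Attouch, 1996). Perturbing a solution by the difference of two limiting solutions is a standard device for penalty paths (Auslender et al., 1997). For a fixed feature space, Rosset et al. (2004) showed that regularized logistic regression tends to maximize the margin.

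## 9. Two Examples

### 9.1 The Limit Need Not Have Least Norm

Take the Gaussian SVM on the line, with a positive example at each of $\pm1$ and two negative examples at $0$. Let $1<p<2$. The minimizers of $J$ are the polynomials $a+bx$ with $a\ge-1$ and $a+|b|\le1$. They include the zero polynomial.

In Theorem 12, minimizing $\|q_1\|$ gives $b=0$. Minimizing $W_1=a-1$ then gives $a=-1$. So the limit is the constant $-1$.

We can confirm this directly. With $t=e^{-1/2\sigma^2}$, condition (2) holds for large $\sigma$ with

$$\dot f_\sigma=\frac{\kappa_\sigma(1,\cdot)+\kappa_\sigma(-1,\cdot)-2t\,\kappa_\sigma(0,\cdot)}{2\lambda}-\kappa_\sigma(0,\cdot).$$

Thus

$$\dot f_\sigma(1)+1=\frac{(1-t^2)^2}{2\lambda}+1-t\sim\frac{\sigma^{-2(2-p)}}{2\tilde\lambda},$$

which is the rate in Corollary 14. The weights in $E_\sigma$ are also necessary: without them, the minimizer over $P_2$ would be $x^2/(2\lambda\sigma^4)$, which tends to $0$.

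### 9.2 Divergence on Generic Data

**Proposition 16** *Let $\kappa(x,x')=(1+|x-x'|^2/2)^{-1}$ on $\mathbb R^2$, and let*

$$X=\{(i-2,j-1):\ i,j\in\mathbb Z_{\ge0},\ i+j\le5\}.$$

*Give the five points $(t,0)$, $|t|\le2$, the labels $(-1)^t$, and give the other sixteen the label $+1$. For the hinge loss and $\lambda=\tilde\lambda\sigma^{-2p}$ with $4<p<5$, the solution $\dot f_\sigma$ tends to $+\infty$ at every point off the first axis.*

These 21 points are unisolvent for $P_5$. So they are generic, and $p$ is in the range allowed by Lippert and Rifkin. The limiting problem has minimizers: interpolate the five labels by a quartic in the first coordinate, and add a large multiple of the square of the second.

**Proof** We have $\kappa(x,x')=\mathbb E\cos(\xi\cdot(x-x'))$, where $\xi$ is a standard normal vector times the square root of an independent exponential variable of mean one. Since $\xi$ has a density, no nonzero polynomial in $\xi$ vanishes almost surely, and so $\kappa$ is valid. The moments are

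$$\mathbb E\,\xi_1^{2a}\xi_2^{2b}=(a+b)!\,(2a-1)!!\,(2b-1)!!.$$

Let $f_\sigma=\sum_tc_t\kappa_\sigma((t,0),\cdot)$ interpolate the five labels. By symmetry $c_{-t}=c_t$, so

$$F_\sigma(x):=\sigma^{-4}f_\sigma(\sigma x)=\mathbb E[\psi_\sigma(\xi_1)\cos(\xi\cdot x)],\qquad \psi_\sigma(\theta)=\sigma^{-4}\sum_tc_t\cos(t\theta/\sigma).$$

Write $\psi_\sigma=A_0+A_1z+A_2z^2$, where $z=2\sigma^2(1-\cos(\theta/\sigma))$. Then $0\le z\le\theta^2$ and $z\to\theta^2$. By Lemma 2, $\mathbb E\psi_\sigma^2=\sigma^{-8}\|f_\sigma\|_\sigma^2$ is bounded. Since $1,\xi_1^2,\xi_1^4$ are linearly independent in $L^2$, the $A_j$ are bounded.

Along a subsequence, $\psi_\sigma$ therefore tends to an even polynomial $Q$ of degree at most four. By dominated convergence, $F_\sigma$ tends to $F(x)=\mathbb E[Q(\xi_1)\cos(\xi\cdot x)]$ uniformly, with all derivatives.

Take differences of orders $0$, $2$ and $4$ in $F_\sigma(t/\sigma,0)=(-1)^t\sigma^{-4}$. In the limit they give

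$$\mathbb EQ=0,\qquad \mathbb E[Q\xi_1^2]=0,\qquad \mathbb E[Q\xi_1^4]=16.$$

These equations determine $Q$, so the whole family converges. Since $\mathbb E\xi_1^2=1$, $\mathbb E\xi_1^4=6$ and $\mathbb E\xi_1^6=90$, we find

$$Q=A\left(\theta^4-\tfrac{84}5\theta^2+\tfrac{54}5\right),\qquad 16A=\mathbb EQ^2>0.$$

Two consequences follow. First, expanding $z^2$ gives $c=\sigma^8\big(A(1,-4,6,-4,1)+o(1)\big)$. Hence $0\le2\lambda(-1)^tc_t\le1$ for large $\sigma$. Second,

$$\partial_2^2F(0)=-\mathbb E[Q\xi_2^2]=-A\left(18-\tfrac{168}5+\tfrac{54}5\right)=\tfrac{24}5A.$$

The function $F_\sigma$ is even in its second argument, and $f_\sigma(\cdot,0)$ is locally bounded by Proposition 4 with $d=1$. Taylor's formula therefore gives

$$f_\sigma(s,y)=\tfrac{12}5A\,\sigma^2y^2+o(\sigma^2).$$

In particular, $f_\sigma>1$ at the other sixteen points for large $\sigma$. So $f_\sigma$ satisfies (2) for the full data set, and $f_\sigma=\dot f_\sigma$. ■

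## 10. Discussion

Convergence of Tikhonov regularization for all valid losses turns out to be equivalent to a linear condition, namely boundedness of interpolation on subsets. Subsets matter because a loss with flat pieces can ignore some of the data, and the points that remain may be degenerate even when the whole set is generic. Once this condition holds, no regularity of the loss is needed beyond convexity and attainment of the minimum.

The results also bear on parameter tuning. By Corollary 11, every path $\lambda=\tilde\lambda\sigma^{-2p}$ with $p$ above the least separating degree leads a Gaussian SVM to the same classifier. Decreasing $\lambda$ faster does not increase the degree of the limit.

The data are fixed throughout, and the constant in Theorem 13 depends on their geometry. We have not treated an unregularized bias term or kernels of finite smoothness. Lemma 5 uses no smoothness, so it may be useful in the latter case.

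## Appendix A

**Proof of Lemma 5** Let $U=\{i:c_i\ne0\}$. For $i\in U$, put $\delta_i=(a_i-f(x_i))/c_i\ge0$, and let $\Delta=\operatorname{diag}(\delta_i)$. For $S\subset U$, write $L_S$ for the kernel matrix and $l_S(x)$ for the vector $(L(x_i,x))_{i\in S}$. Then $(L_U+\Delta)c_U=a_U$, so

$$\det(L_U+\Delta)\,f(x)=-\det\begin{pmatrix}L_U+\Delta&a_U\\ l_U(x)^t&0\end{pmatrix}.$$

Both determinants are affine in each $\delta_i$. Put $\beta_S=\det L_S\prod_{i\in U\setminus S}\delta_i\ge0$, with $\det L_\emptyset=1$. Expansion in the $\delta_i$ gives

$$\det(L_U+\Delta)=\sum_{S\subset U}\beta_S>0,\qquad \det(L_U+\Delta)\,f(x)=\sum_{S\subset U}\beta_S\;l_S(x)^tL_S^{-1}a_S.$$

The function $l_S(x)^tL_S^{-1}a_S$ is the interpolant of $a$ on $S$, and is zero for $S=\emptyset$. ■

## References

- S. A. Alvarez. Data eccentricity, asymptotics of Gaussian RBF reproducing kernel Hilbert space, and kernel PCA. arXiv:2607.21823, 2026.
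- H. Attouch. Viscosity solutions of minimization problems. *SIAM J. Optim.*, 6:769–806, 1996.
- A. Auslender, R. Cominetti, and M. Haddou. Asymptotic analysis for penalty and barrier methods in convex and linear programming. *Math. Oper. Res.*, 22:43–62, 1997.
- S. Barthelmé and K. Usevich. Spectral properties of kernel matrices in the flat limit. *SIAM J. Matrix Anal. Appl.*, 42:17–57, 2021.
- S. Barthelmé, P.-O. Amblard, N. Tremblay, and K. Usevich. Gaussian process regression in the flat limit. *Ann. Statist.*, 51, 2023. arXiv:2201.01074.
- A. Ben-Tal and M. Teboulle. A geometric property of the least squares solution of linear equations. *Linear Algebra Appl.*, 139:165–170, 1990.
- T. A. Driscoll and B. Fornberg. Interpolation in the limit of increasingly flat radial basis functions. *Comput. Math. Appl.*, 43:413–422, 2002.
- B. Fornberg, G. Wright, and E. Larsson. Some observations regarding interpolants in the limit of flat radial basis functions. *Comput. Math. Appl.*, 47:37–55, 2004.
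- S. S. Keerthi and C.-J. Lin. Asymptotic behaviors of support vector machines with Gaussian kernel. *Neural Computation*, 15:1667–1689, 2003.
- Y. J. Lee, G. J. Yoon, and J. Yoon. Convergence of increasingly flat radial basis interpolants to polynomial interpolants. *SIAM J. Math. Anal.*, 39:537–553, 2007.
- R. A. Lippert and R. M. Rifkin. Infinite-σ limits for Tikhonov regularization. *J. Mach. Learn. Res.*, 7:855–876, 2006.
- J. Paccolat, S. Spigler, and M. Wyart. How isotropic kernels perform on simple invariants. arXiv:2006.09754, 2020.
- S. Rosset, J. Zhu, and T. Hastie. Margin maximizing loss functions. In *Advances in Neural Information Processing Systems 16*, 2004.
- R. Schaback. Multivariate interpolation by polynomials and radial basis functions. *Constr. Approx.*, 21:293–317, 2005.
- J. Schreurs, M. Fanuel, and J. A. K. Suykens. Ensemble kernel methods, implicit regularization and determinantal point processes. arXiv:2006.13701, 2020.
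- I. Steinwart and A. Christmann. *Support Vector Machines*. Springer, 2008.
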